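# The Value of a Forecast in the Uncapacitated Dynamic Lot Size Problem with Large Set-up Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the expected cost of the best lot size rule that looks $w$ periods ahead. Costs are stationary, and the economic time supply $n$ tends to infinity over a horizon of at least $n^2$ periods. Demands are i.i.d. with a finite fourth moment and coefficient of variation $v>0$; the main theorem also allows some serial dependence. Measure the saving over the economic order quantity cost in units of $v^{4/3}n^{-2/3}$ times that cost. The best saving tends to zero if $w=o(n^{2/3})$. It tends to a constant $g_k$ if $w/n$ converges to a point strictly between $k-1$ and $k$, with $g_1=0.996\ldots$. If $w/n\to\infty$, it is asymptotic to $\alpha\ln\min(w/n,n^{1/3})$ for a universal constant $\alpha$, and partitioning the horizon attains this value. The last case includes the Wagner–Whitin optimum. We deduce asymptotically exact average errors for four classical heuristics and for the aggregation of products with a common time supply.

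## 1. Introduction

Simple lot size heuristics usually do far better in simulations than their worst case bounds suggest. This paper determines their average errors for large set-up costs, and how much of the error a longer forecast can remove. We consider the single product problem

$$
(P)\qquad \text{Min}\ \sum_{i=1}^{m}\Big[s+h\sum_{t=x_{i-1}+1}^{x_i}(t-x_{i-1}-1)\,d_t\Big]
\qquad\text{s.t.}\quad 0=x_0<x_1<\dots<x_m=T,
$$

where the decision variables are the number of lots $m$ and the integer *break points* $x_i$. Lot $i$ covers periods $x_{i-1}+1,\dots,x_i$. The parameters are the set-up cost $s$, the unit holding cost $h$, and the demands $d_t\ge0$.

Wagner and Whitin [16] solved (P) by dynamic programming. Bitran, Magnanti and Yanasse [4] gave worst case errors for heuristics, for partitioning the horizon, and for product aggregation. They interpreted the partitioning error as a value of information, and they asked for probabilistic error bounds. Later work showed that deterministic sequential heuristics cannot improve on their worst case ratio of two [2, 15]. Limited horizons have been studied through deterministic bounds and experiments [6, 8, 11]. The work closest to ours is by Axsäter [3], who derived the best sequential rule for i.i.d. demands and also considered one period of look-ahead. We know of no published asymptotic evaluation of the gap between such rules and the optimum.

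We make the following assumption. Here $\mathcal F_t$ denotes the information about periods up to $t$.

**(A)** $d_t=\mu(1+v\xi_t+U_t-U_{t-1})$ with $\mu,v>0$. The $\xi_t$ are identically distributed with mean 0, variance 1 and a finite fourth moment. Both $\xi_t$ and $U_t$ are $\mathcal F_t$-measurable, $\xi_t$ is independent of $\mathcal F_{t-1}$, and $\sup_tEU_t^4<\infty$.

The main example is i.i.d. demand with mean $\mu$ and coefficient of variation $v$, for which $U=0$. The term $U$ accommodates finite moving averages and additive seasonal patterns of fixed period.

A *rule with window* $w\ge1$ is a possibly randomized plan whose break points up to $t$ are determined by $\mathcal F_{t+w}$, for every $t$. As is usual for sequential heuristics, the window restricts the choice of set-up dates; each lot covers the demand until the next set-up. The Silver–Meal heuristic, part period balancing and the forward heuristic of [4] have $w=1$. For $w=\infty$ there is no restriction.

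Let $Z_w$ be the infimum of the expected cost over rules with window $w$, so that $Z_\infty$ is the expected optimal value of (P). The economic time supply is $n=\sqrt{2s/(h\mu)}$, and the economic order quantity cost is $h\mu n$ per period. Define the normalized saving $G(w)$ by

$$
Z_w=h\mu nT\,\big[1-v^{4/3}n^{-2/3}G(w)\big].
$$

Our constants come from a Brownian problem. Let $B_1,B_2,\dots$ be independent standard two-sided Brownian motions. For $y=(y_0,\dots,y_L)$ let $D(y)=\frac12\sum_{i=1}^L(y_i-y_{i-1})^2$. Otto, Palmieri and Wagner [13] proved that, along powers of two,

$$
\frac1{L\ln L}\,E\max_{y_0=y_L=0}\Big[\sum_{i=1}^LB_i(y_i)-D(y)\Big]\longrightarrow\alpha\in(0,\infty).
$$

A *$k$-step strategy* is a bounded random vector $y$ such that, for every $i$, the family $(B_j)_{j\ge i+k}$ is independent of $(y_0,\dots,y_i,B_1,\dots,B_{i+k-1})$. Its value is $V(y)=E[\sum_iB_i(y_i)-D(y)]$. Let $g_k$ be the supremum of $V(y)/L$ over all $L$ and all $k$-step strategies with $y_0=0$.

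**Theorem 1.1:** Fix a demand process satisfying (A). Let $n\to\infty$, with $T\ge n^2$ and with $w$ depending on $n$.

(a) If $w=o(n^{2/3})$, then $G(w)\to0$.

(b) Fix an integer $k\ge1$. If $(w-(k-1)n)/n^{2/3}\to\infty$ and $\limsup w/n<k$, then $G(w)\to g_k$. These constants are finite, $g_1=E\max_y[B_1(y)-y^2/2]=0.996\ldots$, and $g_k\sim\alpha\ln k$ as $k\to\infty$.

(c) If $w/n\to\infty$, or $w=\infty$, then $G(w)\sim\alpha\ln\min(w/n,\,n^{1/3})$. This is attained by partitioning the horizon and solving the parts exactly. In particular,

$$
Z_\infty=h\mu nT\Big[1-\Big(\frac\alpha3+o(1)\Big)v^{4/3}n^{-2/3}\ln n\Big].
$$

The logarithm and the constant $\alpha$ are due to [13], which builds on Leighton and Shor [9] and Ding and Wirth [5] and is sharpened in [12]. Our task is to reduce (P) to that problem, to locate the cut-off $n^{1/3}$, and to bound the saving of every rule with a limited window.

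Section two rewrites the cost of a plan and proves the Brownian estimates. Section three treats short windows and the classical heuristics. Section four treats longer windows and completes the proof of the theorem. Section five applies it to aggregation, and the last section lists open questions.

## 2. The Cost of a Plan and a Brownian Model

Choose units with $h=\mu=1$, so that $s=n^2/2$. Replacing $n$ by $\lfloor n\rfloor$ changes every cost by a factor $1+O(1/n)$, and $G$ by $o(1)$. In proving Theorem 1.1 we may therefore take $n$ to be an integer.

Problem (P) charges a set-up even for a lot with no demand. This convention changes $Z_w$ by at most $s$, since a rule can postpone each set-up until a positive demand occurs.

Throughout, $0<\varepsilon<1/12$ and $\theta=1-5\varepsilon$. The symbol $\varepsilon'$ denotes quantities that depend only on $\varepsilon$ and tend to zero with it. Constants $C$ and $c>0$ may depend on the data in (A) and on fixed parameters $\varepsilon,\delta,k$, but not on $n,T,w,L$. We take $n$ large.

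Let $S_t=\sum_{u\le t}(d_u-1)$ and $\ell_i=x_i-x_{i-1}$. For a *run* of consecutive lots and a function $f$, define

$$
Q=\frac12\sum_i(\ell_i-n)^2,\qquad N(f)=\sum_i\ \sum_{u=x_{i-1}+1}^{x_i}[f(u)-f(x_i)].
$$

A single lot of length $\ell$ costs $n^2/2+\ell(\ell-1)/2-N(S)$. Hence a plan costs

$$
(n-\tfrac12)T+Q-N(S).\tag{2.1}
$$

Put $\lambda=(vn)^{2/3}$. Then

$$
G(w)=\sup\frac{E[N(S)-Q]}{\lambda^2T/n}+o(1),\tag{2.2}
$$

where the supremum is over rules with window $w$. Expected costs of order $o(Tn^{1/3})$ are thus *negligible*.

If $0\le\gamma=O(\lambda^2\ln n)$, every plan satisfies

$$
\gamma m\le(1+\varepsilon)\gamma T/n+\varepsilon Q.\tag{2.3}
$$

Indeed, each lot has either $(1+\varepsilon)\ell_i\ge n$ or $\varepsilon(\ell_i-n)^2/2\ge cn^2\ge\gamma$.

Let $A_{x,L}(f)$ be the value of $N(f)$ for $L$ lots of length $n$ starting at $x$.

**Lemma 2.1:** Consider a run with $x_i=x+in+z_i$ and $|z_i|<n/2$ for $0\le i\le L$. Let $\Omega$ be the oscillation of $f$ on an interval containing $x,x+Ln,x_0,x_L$. Then

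$$
N(f)=A_{x,L}(f)+n\sum_{i=1}^L[f(x+in)-f(x_i)]+e,\qquad |e|\le2\Omega\Big(|z_0|+\sum_{i=1}^L|z_i-z_{i-1}|\Big).
$$

**Proof:** Since $\ell_i=n+z_i-z_{i-1}$,

$$
e=\sum_{u=x_0+1}^{x_L}f(u)-\sum_{u=x+1}^{x+Ln}f(u)-\sum_i(z_i-z_{i-1})f(x_i).
$$

Adding a constant to $f$ does not change $e$, so we may assume $|f|\le\Omega$. The first two sums differ in at most $|z_0|+|z_L|$ terms, and $|z_L|\le|z_0|+\sum|z_i-z_{i-1}|$. ∎

**Lemma 2.2:** From $\xi_{x+1},\dots,\xi_{x+b}$ and independent randomization, one can construct the increments on $[x,x+b]$ of a Brownian motion $W$ with variance $v^2$ per period such that

$$
E\sup_{x\le t\le x+b}\big|S_{\lfloor t\rfloor}-S_x-W(t)+W(x)\big|\le Cb^{1/4}.
$$

**Proof:** Sakhanenko's theorem [14] couples independent centered variables $\xi_t$ with independent centered normal variables $\zeta_t$ of the same variances so that $E\max_j|\sum_{t\le j}(\xi_t-\zeta_t)|^4\le C\sum_tE\xi_t^4$. Interpolate the sums of the $v\zeta_t$ by Brownian bridges. The remaining errors are the $U_t$ and the oscillations of $W$ within single periods. These are $O(b)$ variables with bounded fourth moments, so their maximum has mean $O(b^{1/4})$. ∎

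Because $\lambda^3=v^2n^2$, the function

$$
y\mapsto n\lambda^{-2}[W(x)-W(x+\lambda y)]\tag{2.4}
$$

is a standard Brownian motion. We call it $W$ *rescaled at* $x$. With $z_i=\lambda y_i$, the middle term of Lemma 2.1 becomes $\lambda^2\sum B_i(y_i)$, and $Q=\lambda^2D(y)$. We use (2.4) only on disjoint intervals, where the resulting motions are independent. Outside these intervals we extend them independently.

Define

$$
m_L=\frac1L\,E\max\Big\{\sum_iB_i(y_i):\ y_0=y_L=0,\ D(y)\le L\Big\}.
$$

The result we need from [13] is Theorem 2, equation (33). It gives, along powers of two,

$$
m_L\sim4\big(\tfrac\alpha3\ln L\big)^{3/4}.\tag{2.5}
$$

Concatenating paths shows that the nonnegative sequence $Lm_L$ is superadditive. Comparison with powers of two near $L\ln L$ and $L/\ln L$ then extends (2.5) to all $L$.

By Brownian scaling, replacing the constraint by $D(y)\le qL$ multiplies the maximum, in law, by $q^{1/4}$. Let

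$$
\varphi(a)=\max_{q\ge0}(q^{1/4}a-q)=3(a/4)^{4/3}.
$$

Then $\varphi(m_L)\sim\alpha\ln L$. We also need paths with free ends, for which we put $D_\varepsilon(y)=D(y)+\varepsilon y_0^2/(2L)$.

**Lemma 2.3:** Let $F=\sup_y[\sum_{i=1}^LB_i(y_i)-\theta D_\varepsilon(y)]$, taken over all $y\in\mathbb R^{L+1}$. For $L\ge1$ and $u\ge0$, with probability at least $1-e^{-u^2}$,

$$
F/L\le(1+\varepsilon')\alpha\ln L+C(1+u^{4/3}).
$$

In particular, $EF/L\le(1+\varepsilon')\alpha\ln L+C$.

**Proof:** Let $M(q)$ be the maximum of $L^{-1}\sum B_i(y_i)$ subject to $D_\varepsilon(y)\le qL$. It has the law of $q^{1/4}M(1)$. For $q=1$ we have $|y_i|\le CL$, so the Gaussian variables being maximized have variance at most $C$. By the Borell–TIS inequality [1], a supremum of such variables exceeds its mean by more than $Cu$ with probability at most $e^{-u^2}$.

Classify the paths by the integers nearest to $y_0$ and $y_L$. There are $O(L^2)$ classes. Within a class, round the two ends and subtract the linear path $\iota$ joining them. The result vanishes at both ends and has $D\le(\sqrt L+1)^2$.

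The functions $B_i(\iota_i+\cdot)-B_i(\iota_i)$ are independent Brownian motions, and $EB_i(\iota_i)=0$. Thus the supremum of $L^{-1}\sum_{i<L}B_i(y_i)$ over one class has mean at most $(1+L^{-1/2})^{1/2}m_L$. The term $i=L$ adds at most $C$ to the mean. Concentration and a union bound over the classes give

$$
EM(1)\le\bar m:=m_L+C\sqrt{\ln 2L}.
$$

Now $\sum_{j\ge1}e^{-(u+\sqrt j)^2}\le e^{-u^2}$. So, with the stated probability, $M(j)\le j^{1/4}(\bar m+Cu+C\sqrt j)$ for all integers $j\ge1$. Considering the paths with $(j-1)L\le D_\varepsilon(y)\le jL$, and using $Cj^{3/4}\le\varepsilon j+C'$, we obtain

$$
F/L\le\sup_j\big[j^{1/4}(\bar m+Cu)-(\theta-\varepsilon)j\big]+C\le(\theta-\varepsilon)^{-1/3}\varphi(\bar m+Cu)+C.
$$

The result follows from (2.5). ∎

**Lemma 2.4:**

(i) $g_1=E\max_y[B_1(y)-y^2/2]$.

(ii) The supremum defining $g_k$ is unchanged if we also require $y_L=0$.

(iii) Every $k$-step strategy, with $y_0$ unrestricted, satisfies

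$$
E\Big[\sum_iB_i(y_i)-\theta D_\varepsilon(y)\Big]\le(1+\varepsilon')Lg_k+CL^{1/3}.
$$

**Proof:** (i) For $k=1$, $B_i$ is independent of $y_{i-1}$. Recentering $B_i$ at $y_{i-1}$ shows that each step earns at most the stated amount on average. Strategies with $L=1$ approach it. The numerical value $0.996\ldots$ is given in [7].

(ii) Take a strategy with $y_0=0$, length $L$, value $V$ and bound $\rho$. Choosing between it and its mirror image by a fair coin makes $Ey_L=0$. Run $q$ copies in succession, recentering the motions of each copy at the end point of the preceding one. Then return to zero in $\lceil\sqrt q\rceil$ equal steps.

The position before the return has mean square at most $q\rho^2$. The recentering terms and the Brownian terms of the return have mean zero. The total value is therefore at least $qV-\sqrt q\rho^2/2$, over $qL+\lceil\sqrt q\rceil$ steps. Let $q\to\infty$.

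(iii) Replace $B_1,\dots,B_{k-1}$ by new independent motions. Recenter the others at $y_0$, which is independent of them. For these motions $y-y_0$ is a $k$-step strategy starting at zero, so $E\sum_{i\ge k}B_i(y_i)\le Lg_k+ED(y)$. This holds for all strategies, and Brownian scaling turns it into

$$
E\sum_{i\ge k}B_i(y_i)\le(\theta-\varepsilon)^{-1/3}Lg_k+(\theta-\varepsilon)ED(y).
$$

For $i<k$ use $y_i^2\le CLD_\varepsilon(y)$, which gives

$$
B_i(y_i)\le\frac\varepsilon kD_\varepsilon(y)+\sup_a\Big[B_i(a)-\frac{a^2}{CL}\Big].
$$

The supremum has mean $CL^{1/3}$ by scaling. Adding the bounds proves (iii). ∎

## 3. Analysis of Heuristics with a Short Window

We begin with part (a) of the theorem.

**Proposition 3.1:** If $w=o(n^{2/3})$, then $G(w)\to0$.

**Proof:** Lots of length $n$, followed by at most one shorter lot, show that $G(w)\ge-o(1)$.

For the converse, take any rule with window $w$. Let $X_t=\xi_1+\dots+\xi_t$, and let $p_t$ be the last break point smaller than $t$, with $p_t=0$ for $t\le0$. Then $N(X)=\sum_t(p_t+1-t)\xi_t$. Since $p_{t-w}$ is independent of $\xi_t$,

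$$
EN(X)=E\sum_t(p_t-p_{t-w})\xi_t=E\sum_i\ell_i\,(X_{\min(x_i+w,T)}-X_{x_i}).
$$

Also $N(S)=vN(X)+\sum_tU_t-\sum_i\ell_iU_{x_i}$. Writing $O_x=v\max_{0\le u\le w}|X_{x+u}-X_x|$, we get

$$
E[N(S)-Q/2]\le CT+E\sum_i\Big[\ell_i(O_{x_i}+|U_{x_i}|)-\frac{(\ell_i-n)^2}4\Big].\tag{3.1}
$$

Consider first a lot with $|\ell_i-n|>n/2$, so that $\ell_i\le3|\ell_i-n|$. Put $Y=O_{x_i}+|U_{x_i}|$. The term of this lot is at most $9Y^2$, and it is positive only if $Y>n/24$. It is therefore at most $CY^4/n^2$. Summing over all possible break points bounds the expected contribution of these lots by $CTw^2/n^2$.

There are at most $2T/n$ other lots. By Hölder's inequality, their terms $\ell_i|U_{x_i}|$ contribute at most $CTn^{1/4}$ in expectation. What remains of the term of lot $i$ is at most

$$
\Psi_i=\max_{|z|\le n/2}\big[2nO_{x_{i-1}+n+z}-z^2/4\big]\ge0.
$$

The event $\{x_{i-1}=x\}$ is independent of the $\xi_t$ that enter this maximum, because $w\le n/2$. On each range $jw\le|z|<(j+1)w$, the maximum of $O$ has fourth moment at most $Cw^2$, by Doob's inequality. Use $(a-b)^+\le a^4/b^3$ for $a\ge0$, $b>0$. For fixed $\eta>0$ and $w\le\eta\lambda$,

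$$
E[\Psi_i\mid x_{i-1}]\le\eta^2\lambda^2+C\sum_{j\ge0}\frac{n^4w^2}{(\eta^2\lambda^2+j^2w^2/4)^3}\le\eta^2\lambda^2+C\eta^{-5}\lambda w.
$$

Since $\eta$ is arbitrary, this conditional mean is bounded by some $\gamma=o(\lambda^2)$. Hence $E\sum_i\Psi_i\le\gamma Em$. By (2.3) and (3.1), $E[N(S)-Q]$ has a negligible upper bound. ∎

### Time Supply, Forward and Part Period Balancing Heuristics

In the rest of this section the demands are i.i.d., and $n$ need not be an integer. Number the periods from the start of a lot. Let $H_t=\sum_{u\le t}(u-1)d_u$, and let $\tau$ be the first $t$ with $H_t>s$.

The forward heuristic of [4] uses the length $\tau-1$. Part period balancing chooses between $\tau-1$ and $\tau$ by comparing their holding costs with $s$. The time supply heuristic, computed from the mean demand, uses the integer nearest to $n$.

The first demand of a lot incurs no holding cost. Consequently, on an infinite horizon, the successive pairs (length, cost) are i.i.d. for each heuristic in this section. By Wald's identity and Lorden's inequality [10], the expected number of lots started by period $T$ lies between $T/E\ell$ and $T/E\ell+E\ell^2/(E\ell)^2$. The Chernoff bound for nonnegative variables with finite variance gives

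$$
\Pr(H_t\le t^2/8)\le e^{-ct},\qquad t\ge2.\tag{3.2}
$$

**Proposition 3.2:** For i.i.d. demands satisfying (A), each of these three heuristics has expected cost $nT[1+o(n^{-2/3})]$.

**Proof:** The lower bound is Proposition 3.1. For the time supply heuristic, the upper bound follows from (2.1).

For the other two, (3.2) gives $E\tau^p=O(n^p)$ for every $p$. Consider the martingale $M_t=H_t-t(t-1)/2$. Optional stopping gives $E\tau^2\ge2EH_\tau\ge n^2$. Doob's inequality gives $E\max_{t\le\tau}M_t^2\le CE\tau^3=O(n^3)$.

From $H_{\tau-1}\le n^2/2<H_\tau$ we get $|\tau-n|\le2+2\max_{t\le\tau}|M_t|/n$. Thus $E(\tau-n)^2=O(n)$, and

$$
2nE\tau=E\tau^2+n^2-E(\tau-n)^2\ge2n^2-O(n).
$$

A lot costs at most $n^2+\tau d_\tau$. Since $Ed_\tau^4\le E\tau\,Ed_1^4$, Hölder's inequality gives $E\tau d_\tau=O(n^{5/4})$. By Wald's identity, the expected total cost is at most

$$
\Big[\frac T{n-O(1)}+O(1)\Big]\big[n^2+O(n^{5/4})\big]=nT[1+O(n^{-3/4})].\qquad∎
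$$

### The Silver–Meal Heuristic

This heuristic ends a lot just before its average cost $AC(t)=(s+H_t)/t$ first increases. The length $\ell$ is thus the first $t$ with $d_{t+1}>(s+H_t)/t^2$.

**Proposition 3.3:** For i.i.d. demands satisfying (A), let $\beta\in(1,\infty]$ be the essential supremum of $d_1/\mu$. The expected cost of the Silver–Meal heuristic, divided by $nT$, tends to $\beta/\sqrt{2\beta-1}>1$. The limit is infinite if $\beta=\infty$.

**Proof:** Let $\kappa=(2\beta-1)^{-1/2}$ and fix a small $\eta>0$. By the law of large numbers, $H_t=t^2/2+o(n^2)$ uniformly for $t\le2n$, almost surely. With probability tending to one, the threshold $(s+H_t)/t^2$ therefore exceeds $\beta$ for $t\le(\kappa-\eta)n$. It is also below some fixed $\beta'<\beta$ for $(\kappa+\eta)n\le t\le(\kappa+2\eta)n$, and some demand in that range exceeds $\beta'$. Hence, in probability, $\ell/n\to\kappa$ and the cost of a lot divided by $n^2$ tends to $(1+\kappa^2)/2$.

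Let $a=AC(\lceil n\rceil)$, so that $Ea^4\le Cn^4$. If $\ell\ge t\ge n$, then $H_t/t\le a$. By (3.2), $\Pr(\ell\ge t)\le e^{-ct}+C(n/t)^4$, so $\ell/n$ has a bounded third moment. A lot costs at most $a\max(\ell,\lceil n\rceil)$, so its cost divided by $n^2$ has a bounded moment of order $12/7$. Both limits therefore hold in mean.

If $\beta=\infty$, then $E\ell=o(n)$, and the set-ups alone give the result. Otherwise the expected number of lots is asymptotic to $T/(\kappa n)$. Truncating the last lot at $T$ changes the expected cost by $O((T/n)^{7/12}n^2)=o(nT)$. Wald's identity gives the limit $(1+\kappa^2)/(2\kappa)=\beta/\sqrt{2\beta-1}$. ∎

For demands uniform on $[0,2\mu]$, the limiting excess cost is about 15.5 percent.

## 4. Reducing the Planning Horizon

We first construct rules that achieve the savings in parts (b) and (c). We then show that no rule does better.

### 4.1 Rules that attain the bounds

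**Proposition 4.1:** Under the hypotheses of Theorem 1.1(b), $\liminf G(w)\ge g_k$. Under those of (c), partitioning the horizon gives $G(w)\ge(\alpha-o(1))\ln\min(w/n,n^{1/3})$.

**Proof:** Put

$$
K=\lfloor n^{1/3}(\ln n)^{-2/3}\rfloor.
$$

Take a $k$-step strategy of length $L\le K$ with $y_0=y_L=0$ and $|y_i|\le\rho$. Suppose that $p=\lceil\rho\lambda\rceil\le n/3$.

Partition the horizon into segments of $Ln$ periods. Cover the remainder with lots of length $n$ and at most one shorter lot. Its contribution to $E[N(S)-Q]$ is $O(n^2)$, which is negligible.

Number the periods from the start of a segment. For $0<i<L$, apply Lemma 2.2 on $[in-p,in+p]$, and let $B_i$ be the resulting motion rescaled at $in$. Simulate the other motions independently. Sample $y_1,y_2,\dots$ successively from their conditional laws. By the definition of a strategy, sampling $y_i$ requires only the earlier choices and $B_1,\dots,B_{i+k-1}$. Use the break points $x_i=in+\lfloor\lambda y_i\rfloor$. This rule has window at most $(k-1)n+2p$.

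Let $r^2=1+ED(y)/L$, and apply Lemma 2.1 to $S$ on one segment. There are four errors.

- The regular plan contributes $|EA_{0,L}(S)|\le CLn$.
- The coupling contributes at most $CLn^{5/4}$.
- Rounding gives $EQ\le\lambda^2ED(y)+CL\lambda r$.
- Since $E\Omega^2\le CLn$, the Cauchy–Schwarz inequality gives $E|e|\le CL\lambda r\sqrt{Ln}$.

Consequently, on each segment,

$$
\frac{E[N(S)-Q]}{L\lambda^2}\ge\frac{V(y)}L-Cn^{-1/12}-Cr\sqrt{L/n^{1/3}}.\tag{4.1}
$$

For (b), keep the strategy fixed. Then $p=O(n^{2/3})$, the window is at most $w$, and the errors vanish. Lemma 2.4(ii) gives the claim.

For (c), let $L=\min(K,\lfloor w/n\rfloor)$ and $q=(m_L/4)^{4/3}=O(\ln L)$. Let $y$ maximize $\sum B_i(y_i)$ subject to $y_0=y_L=0$ and $D(y)\le qL$. This is an $L$-step strategy with $V(y)/L\ge\varphi(m_L)$. We may take $\rho=L\sqrt{2q}$, so $p=O(n(\ln n)^{-1/6})\le n/3$. Since $r=O(\sqrt{\ln L})$, the right side of (4.1) is at least $(\alpha-o(1))\ln L$.

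Solving each segment exactly does at least as well, and needs only the window $Ln\le w$. Finally, $\ln L\sim\ln\min(w/n,n^{1/3})$. ∎

### 4.2 The saving with complete information

Fix $0<\delta<1/3$, and let $R=\lfloor\delta n\rfloor$ and $b=\lceil n/\ln n\rceil\le R$. We subject an arbitrary rule to three reductions, each of negligible cost.

*Step 1: Bounding the horizon.* As observed in [4], inserting a break point costs at most one set-up. Cutting the horizon into parts of between $n^2$ and $2n^2$ periods therefore costs $O(T)$. Each part satisfies (A) with a shifted filtration, and the rule keeps its window. We may assume $n^2\le T\le2n^2$.

*Step 2: Bounding the lots.* Scan the periods in order. Insert a break point at $t$ if the preceding one is at least $n^2/R$ periods earlier and no original break point lies in $[t,t+R)$. The insertion costs $n^2/2$ and saves at least $(n^2/R)(d_{t+1}+\dots+d_{t+R})$.

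There is a loss only if this demand is below $R/2$. By the fourth moment bound, that has probability at most $C/R^2$, so the expected total loss is $O(T)$. All lots now have length at most $Cn$, and the window is at most $w+R$.

*Step 3: Passing to Brownian motion.* Apply Lemma 2.2 to consecutive blocks of $b$ periods, and join the increments into one motion $W$. Let $e_j$ be the supremum error in block $j$. The lots meeting a block have total length at most $Cn$, so $|N(S)-N(W)|\le Cn\sum_je_j$. This has mean $O(Tn^{1/4}\ln n)$.

It remains to bound $E[N(W)-Q]$. Let $\mathcal E$ be the event that the following hold for all integers $x,x'\in[0,4n^2]$ and $1\le L\le K$:

$$
|W(x)-W(x')|\le C\sqrt{|x-x'|\ln n},\tag{4.2}
$$

$$
|A_{x,L}(W)|\le\Delta:=Cn^{3/2}\sqrt{K\ln n},\tag{4.3}
$$

and, for all $z$ with $z_0=0$ and $|z_i|\le R$,

$$
n\sum_{i=1}^L[W(x+in)-W(x+in+z_i)]\le\theta D(z)+L\lambda^2(1+\varepsilon')\frac\alpha3\ln n.\tag{4.4}
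$$

For suitable constants, $\Pr(\mathcal E)\ge1-n^{-20}$. For (4.2) and (4.3) this is a union bound on Gaussian tails, since $A_{x,L}(W)$ has variance at most $v^2Ln^3$. For (4.4), apply Lemma 2.3 with $u=5\sqrt{\ln n}$ and use $\ln L\le\frac13\ln n$.

The choice of $K$ ensures that

$$
Kn\ln n+\Delta/K=o(\lambda^2\ln n),\qquad K\lambda^2\ln n+\Delta=o(n^2/K).\tag{4.5}
$$

All the total savings, penalties and error terms below have $L^2$ norm at most $n^8$. By the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes $o(1)$ to their expectations.

**Lemma 4.1:** On $\mathcal E$, every run in $[0,3n^2]$ of $m$ lots of length at most $Cn$ satisfies

$$
N(W)\le(\theta+\varepsilon)Q+m\lambda^2(1+\varepsilon')\frac\alpha3\ln n+\Delta.
$$

**Proof:** Cut the run into pieces from left to right. In a piece starting at $x$, write its break points as $x+in+z_i$. End the piece as soon as $|z_i|>R$, or it has $K$ lots, or the run ends.

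For $L\le K$ lots with all $|z_i|\le R$, the error in Lemma 2.1 satisfies, by (4.2),

$$
|e|\le2\Omega\sqrt{2LQ}\le\varepsilon Q/2+CLKn\ln n.
$$

Hence (4.3)–(4.5) give

$$
N(W)\le(\theta+\varepsilon/2)Q+L\lambda^2(1+\varepsilon')\frac\alpha3\ln n+\Delta.\tag{4.6}
$$

If $L=K$, the first relation in (4.5) absorbs $\Delta$ into the middle term.

If a piece ends because $|z_i|>R$, apply (4.6) to all its lots but the last. By (4.2), the last lot adds at most $C\Delta$. This piece has $Q\ge R^2/(2K)$, so the second relation in (4.5) absorbs both $\Delta$ terms into a further $\varepsilon Q/2$.

Only the final piece can retain its term $\Delta$. Summing over the pieces proves the lemma. ∎

Combining the lemma with (2.2) and (2.3), and letting $\varepsilon\to0$, we obtain the following bound.

**Proposition 4.2:** $G(\infty)\le(\alpha/3+o(1))\ln n$.

### 4.3 The saving with a limited window

A rule chooses each break point after seeing some later demands. It can therefore correlate the start of a group of lots with the demands in that group. To remove this dependence, we compare each group with a regular plan anchored one full group earlier.

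**Proposition 4.3:** Suppose $L\le K$ and $w+3R\le Ln$.

(i) $G(w)\le(1+\varepsilon')\alpha\ln L+C$.

(ii) If $k$ and $L$ are fixed and $w+4R\le kn$, then $G(w)\le(1+\varepsilon')g_k+CL^{-2/3}+o(1)$.

**Proof:** In (ii) we may assume $g_k<\infty$. Make the reductions of subsection 4.2, and extend the plan beyond $T$ by lots of length $n$. Divide its lots into groups of $L$. Group $j\ge0$ starts at $\tau_j=x_{jL}$. Let $Q_j$ and $N_j$ be its values of $Q$ and $N(W)$.

Fix $j$ with $\tau_j<T$, and put

$$
z_i=x_{jL+i}-\tau_j-in,\qquad0\le i\le2L.
$$

Call $j$ *regular* if all $|z_i|\le R$. If $j$ is regular, set $\tilde z=z$. Otherwise set $\tilde z=0$ in case (i). In case (ii), set $\tilde z_i=z_{\min(i,i^*-1)}$, where $i^*$ is the first index with $|z_i|>R$.

Let $y_i=\tilde z_{L+i}/\lambda$ for $0\le i\le L$. Since $\tilde z_L^2\le2LQ_j$,

$$
\lambda^2D_\varepsilon(y)\le Q_{j+1}+\varepsilon Q_j.\tag{4.7}
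$$

For $1\le i\le L$, let $B_i$ be $W$ rescaled at $\tau_j+(L+i)n$, on $[-R/\lambda,R/\lambda]$. Define

$$
A_j=A_{\tau_j+Ln,L}(W),\qquad Y_j=\lambda^2\Big[\sum_{i=1}^LB_i(y_i)-\theta D_\varepsilon(y)\Big].
$$

Let $\Omega_j$ be the oscillation of $W$ on $[\tau_j+Ln-R,\ \tau_j+2Ln+R]$.

*A bound for one group.* We claim that, on $\mathcal E$,

$$
N_{j+1}\le A_j+Y_j+CL\Omega_j^2+\theta Q_{j+1}+2\varepsilon(Q_j+Q_{j+1}).\tag{4.8}
$$

If $j$ is regular, apply Lemma 2.1 to group $j+1$ with $x=\tau_j+Ln$. Its error is at most

$$
2\Omega_j\sum_{i=1}^{2L}|z_i-z_{i-1}|\le\varepsilon(Q_j+Q_{j+1})+CL\Omega_j^2.
$$

Together with (4.7), this gives (4.8).

If $j$ is not regular, then $Q_j+Q_{j+1}\ge R^2/(4L)$. Thus $\varepsilon(Q_j+Q_{j+1})$ absorbs every term of order $o(n^2/L)$, including $|A_j|$. In case (i), $Y_j=0$, while Lemma 4.1 and (4.5) give $N_{j+1}\le(\theta+\varepsilon)Q_{j+1}+o(n^2/L)$. In case (ii), $L$ is fixed, so (4.2) shows that $|N_{j+1}|$ and $\lambda^2|\sum B_i(y_i)|$ are $o(n^2)$. The penalty in $Y_j$ is covered by (4.7). This proves (4.8) in both cases.

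*Conditional expectations.* For a multiple $t$ of $b$, let $\mathcal G_t$ be generated by $\mathcal F_t$, the randomization of the rule, and $W$ up to time $t$. By the blockwise construction, the increments of $W$ after $t$ are independent of $\mathcal G_t$. The break points up to any $x$ are $\mathcal G_t$-measurable for some such $t\le x+w+2R$.

Condition on $\tau_j=x$. Since $x+w+2R\le x+Ln-R$, the increments of $W$ after $x+Ln-R$ keep their law. Hence $A_j$ has conditional mean zero, $\Omega_j^2$ has conditional mean at most $CLn$, and the $B_i$ are independent Brownian motions.

In case (i), Lemma 2.3 now gives $E[Y_j\mid\tau_j]\le L\lambda^2\Gamma$, with $\Gamma=(1+\varepsilon')\alpha\ln L+C$.

In case (ii), we check that $y$ is conditionally a $k$-step strategy. Let $t$ be the last multiple of $b$ not exceeding $x+(L+i+k)n-R$. The values $y_0,\dots,y_i$ are determined by the break points up to $x+(L+i)n+R$. They are $\mathcal G_t$-measurable because $w+4R\le kn$. Apart from their independent extensions, so are $B_1,\dots,B_{i+k-1}$, because $3R\le n$. The later motions are independent of $\mathcal G_t$. Lemma 2.4(iii) therefore gives the same bound on $E[Y_j\mid\tau_j]$, with $\Gamma=(1+\varepsilon')g_k+CL^{-2/3}$.

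In both cases,

$$
E[A_j+Y_j+CL\Omega_j^2\mid\tau_j]\le L\gamma,\qquad\gamma=\lambda^2\Gamma+CLn=\lambda^2(\Gamma+o(1)).
$$

*Summation.* Sum (4.8) over the $\lceil m/L\rceil$ indices with $\tau_j<T$, and bound $N_0$ by Lemma 4.1. This includes fewer than $2L$ added lots, whose contribution is at most $2\Delta$ in absolute value. Each $Q_j$ receives a coefficient of at most $\theta+4\varepsilon=1-\varepsilon$. Since $L\gamma=o(n^2)$, taking expectations gives

$$
EN(W)\le(1-\varepsilon)EQ+\gamma Em+o(n^2).
$$

By (2.3), $E[N(W)-Q]\le(1+\varepsilon)\gamma T/n+o(n^2)$. By (2.2), $G(w)\le(1+\varepsilon)\Gamma+o(1)$. ∎

### 4.4 Error bounds

**Proof of Theorem 1.1:** Part (a) is Proposition 3.1. The lower bounds in (b) and (c) are Proposition 4.1.

For the upper bound in (c), let $L=\lceil w/n\rceil+1$. If $L\le K$, use Proposition 4.3(i) and let $\varepsilon\to0$. Otherwise $\ln\min(w/n,n^{1/3})\sim\frac13\ln n$, and Proposition 4.2 applies.

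For (b), Proposition 4.3(i) with $L=k+1$ shows that $G(w)$ is bounded. The lower bound then shows that $g_k$ is finite. Choose $\delta$ so that $w+4R\le kn$ for large $n$. In Proposition 4.3(ii), let $n\to\infty$, then $L\to\infty$, then $\varepsilon\to0$. This gives $G(w)\to g_k$. The value of $g_1$ is Lemma 2.4(i).

Finally, for each $k$ choose $n\ge k^3$ so large that $|G(w)-g_k|\le1$ for $w=\lfloor(k-\frac12)n\rfloor$ and $T=n^2$. Part (c), applied along this sequence, gives $g_k\sim\alpha\ln k$. ∎

Define the *average relative error* of a rule as its expected cost divided by $Z_\infty$, minus one. Put

$$
\mathrm{err}(n)=\frac\alpha3\,v^{4/3}\,n^{-2/3}\ln n.
$$

Theorem 1.1, the monotonicity of $G$, and Proposition 3.2 give the following errors.

**Corollary 4.1:** Assume (A), with $n\to\infty$ and $T\ge n^2$.

(i) Among rules with a given window $w=O(n)$, the smallest average relative error is asymptotic to $\mathrm{err}(n)$. For i.i.d. demands, the time supply, forward and part period balancing heuristics all attain it.

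(ii) If $w=\lfloor n^{1+a}\rfloor$ with $0<a<1/3$, the smallest average relative error is asymptotic to $(1-3a)\,\mathrm{err}(n)$. Partitioning the horizon attains it.

In particular, in case (ii) no rolling horizon procedure improves on partitioning to leading order.

## 5. Aggregation

Bitran, Magnanti and Yanasse [4] showed that products share an optimal schedule when their demands are proportional and their economic time supplies agree. We consider products for which these conditions hold only in the mean.

Take a fixed number of products whose demand vectors are i.i.d. over time, with finite fourth moments. Dependence between products is arbitrary. Product $i$ has fixed holding cost $h_i$, mean demand $\mu_i$ and coefficient of variation $v_i>0$. Its set-up cost is $s_i=h_i\mu_in^2/2$. Let $\pi_i=h_i\mu_i/\sum_jh_j\mu_j$, and suppose that $\sum_ih_id_{it}$ has coefficient of variation $v_0>0$.

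**Proposition 5.1:** Let $n\to\infty$ with $T\ge n^2$. Compare the best common schedule, which sets up every product for every lot, with separate optimal schedules. Its average relative error is

$$
\frac\alpha3\Big(\sum_i\pi_iv_i^{4/3}-v_0^{4/3}+o(1)\Big)n^{-2/3}\ln n.
$$

**Proof:** A common schedule costs the same as a plan for one product with set-up cost $\sum_is_i$, unit holding cost, and demands $\sum_ih_id_{it}$. This product also has time supply $n$. Apply Theorem 1.1(c) to it and to each individual product, and take the ratio. ∎

For $J$ independent products with identical parameters, $v_0=v/\sqrt J$. A common schedule then retains a fraction $J^{-2/3}$ of the saving available from complete demand information.

## 6. Conclusions and Topics for Further Research

For large set-up costs and i.i.d. demands, the worst case and average rankings of the heuristics differ. The time supply, part period balancing and forward heuristics have worst case ratios $\infty$, 3 and 2 [4], but the same leading average error. The error of the Silver–Meal heuristic does not tend to zero. A forecast of a bounded number of cycles recovers a vanishing share of the gap to the optimum, while about $n^{1/3}$ cycles recover almost all of it.

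These results are asymptotic, and we give no numerical error bounds for small $n$. We have not evaluated $\alpha$, or $g_k$ for $k\ge2$. When $w$ is of order $n^{2/3}$, or $w/n$ tends to a positive integer, monotonicity places the limit points of $G(w)$ between adjacent constants of the theorem; we have not determined these transitions. Extensions to several facilities in series, to time-varying costs, and to heavy-tailed or long-range dependent demands remain open.
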